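# A Short Proof of the 4/11 and 2/5 Bounds for Streaming Submodular Maximization under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Kakimura and Yoshida showed that a monotone submodular function can be maximized under a knapsack constraint to within $4/11-\varepsilon$ in one pass over a stream, and to within $2/5-\varepsilon$ in three passes. We give a short, self-contained proof of their theorem. Both ratios come from one thresholding algorithm and one inequality, and no item size is guessed. For positive integer sizes and capacity $K$, the algorithm uses $O(K/\varepsilon)$ space, and it needs only two passes for the second ratio. Better ratios are known; our contribution is the simplicity of the proof.

## 1 Introduction

Let $E$ be a finite set of items. A function $f:2^E\to\mathbb{R}_+$ is *monotone* if adding an item never lowers its value. It is *submodular* if the gain $f(S\cup\{e\})-f(S)$ of an item $e\notin S$ never increases when other items are added to $S$. Given such a function, a capacity $K\in\mathbb{N}$ and sizes $c:E\to\{1,\dots,K\}$, we study the problem

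$$\text{maximize } f(S)\quad\text{subject to}\quad c(S):=\sum_{e\in S}c(e)\le K. \tag{1}$$

The items arrive one at a time in an arbitrary order, and $f$ is accessed through a value oracle. Space is the number of items and numbers held in memory.

The main theorem of Huang, Kakimura and Yoshida [7] gives the ratio $4/11-\varepsilon$ in a single pass and $2/5-\varepsilon$ in multiple passes, both in $O(K\cdot\mathrm{poly}(\varepsilon^{-1})\,\mathrm{polylog}(K))$ space. We prove it in the following slightly stronger form.

**Theorem 1.1.** *For every $\varepsilon\in(0,1]$, the problem (1) has*

1. *a deterministic single-pass algorithm with approximation ratio $4/11-\varepsilon$;*
2. *a deterministic two-pass algorithm with approximation ratio $2/5-\varepsilon$.*

*Each uses $O(K/\varepsilon)$ space and makes $O(\varepsilon^{-1}\log(K+1))$ oracle calls per item.*

**Our Technique.** A thresholding algorithm accepts an item when its gain per unit size is high enough. The obstacle in [7] is an item that passes this test but does not fit. We accept such an item anyway, and then recover a feasible set by deleting the smallest items.

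Two facts make this work. With a fixed threshold, *every subset* of the accepted items has high value per unit size. Moreover, if no item is larger than $K/2$, the deletions leave the knapsack more than two-thirds full. So an overflow already gives a good solution.

Without an overflow, the threshold bounds the gains of all small optimal items. In the single-pass algorithm, at most one optimal item is left over, and the best singleton pays for it. In the two-pass algorithm, "small" means at most $K/3$. At most two optimal items are then left over, and the second pass tries each of them on top of the accepted set.

This replaces the branching procedure of [7], its guesses of the three largest optimal sizes, its bicriteria algorithm, and its selection of substitutes for a large item.

**Related Work.** Several later results imply all or part of the theorem of [7], by more involved arguments aimed at stronger guarantees. Huang and Kakimura [5] obtained $2/5-\varepsilon$ in one pass. Hajiaghayi, Mittal and Monemizadeh [4] recently obtained $1/2-\varepsilon$ in one pass, with a space bound whose constant comes from Ramsey's theorem. The ratio $1/2$ is optimal for one pass and small memory [3]. With $O(1/\varepsilon)$ passes, $1/2-\varepsilon$ was obtained by Huang and Kakimura [6] and by Avdiukhin, Yaroslavtsev and Zhou [1]. The latter simulate the greedy algorithm with decreasing thresholds and analyze it through a differential inequality.

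We use none of these results, but we borrow several ideas.

- Running a geometric grid of thresholds in parallel is due to Badanidiyuru et al. [2]. Thresholds on gain per unit size appear in [10, 7].
- Discarding thresholds according to the best value found so far, which gives $O(K/\varepsilon)$ space, is due to Kazemi et al. [8].
- Paying for a large optimal item with the best singleton is as in [7].
- Our second pass is a variant of the augmentation pass of [1].
- Storing an infeasible set and extracting a solution from it is also done by Kuhnle [9] for a cardinality constraint.
- Lemma 2.1 is a form of a standard observation in bin packing.

**Notation.** From now on we divide all sizes by $K$. Thus $1/K\le c(e)\le 1$, a set $S$ is *feasible* if $c(S)\le1$, and $|S|\le Kc(S)$. We write $S+e$ for $S\cup\{e\}$, $f(e)$ for $f(\{e\})$, and $f(e\mid S)$ for $f(S+e)-f(S)$. Note that $f(e\mid S)\le f(e)$. Fix an optimal solution $\mathrm{OPT}$. Adding its items to $S$ one by one gives the following standard bound.

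**Proposition 1.2.** *Every $S\subseteq E$ satisfies $f(\mathrm{OPT})\le f(S\cup\mathrm{OPT})\le f(S)+\sum_{o\in\mathrm{OPT}}f(o\mid S)$.*

## 2 Thresholding Algorithm with Trimming

This section gives the algorithm and the inequality from which both ratios follow.

### 2.1 Trimming a Dense Set

For $A\subseteq E$, let $\mathsf{Trim}(A)$ be the result of repeatedly deleting a smallest item until the set is feasible. Two distinct items *conflict* if each has size more than $1/3$ and their total size is more than $1$.

**Lemma 2.1.** *If $A$ is infeasible and no two of its items conflict, then $c(\mathsf{Trim}(A))>2/3$.*

*Proof.* Let $T=\mathsf{Trim}(A)$, and let $x$ be the last item deleted. Then $c(T)+c(x)>1$, so $T\ne\emptyset$. Every item of $T$ has size at least $c(x)$. If $c(T)\le2/3$, then $c(x)>1/3$. Hence $T$ consists of a single item, and that item conflicts with $x$. □

For $\tau>0$, call a set $A$ *$\tau$-dense* if $f(T)\ge\tau c(T)$ for all $T\subseteq A$. The empty set is $\tau$-dense.

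**Lemma 2.2.** *If $S$ is $\tau$-dense and $f(e\mid S)\ge\tau c(e)$, then $S+e$ is $\tau$-dense.*

*Proof.* For $T\subseteq S$, submodularity gives $f(T+e)\ge f(T)+f(e\mid S)\ge\tau c(T)+\tau c(e)$. □

### 2.2 Algorithm with Dynamic Updates

Let $p\in\{1,2\}$ be the number of passes. An item is *small* if its size is at most $1/(p+1)$, and *large* otherwise.

The algorithm keeps the best feasible set $X$ found so far. It also keeps a set $S_\tau$ for each *threshold* $\tau\in\{(1+\varepsilon)^i\mid i\in\mathbb{Z}\}$, where only nonempty sets are stored. A threshold is *live* as long as $\tau>\frac32f(X)$, and its set is erased when it stops being live. To *offer* a set $A$ means to replace $X$ by $\mathsf{Trim}(A)$ if this increases $f(X)$.

**Algorithm 1**

```
1: procedure ThresholdAndTrim(p, ε)
2:   X := ∅, and S_τ := ∅ for all τ.
3:   for each item e of the first pass do
4:     Offer {e}.
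5:     if e is small then
6:       for each live τ with f(e | S_τ) ≥ τ c(e) do
7:         S_τ := S_τ + e, and offer S_τ.
8:   if p = 2 then
9:     for each large item e of the second pass do
10:      for each live τ with f(e | S_τ) ≥ τ c(e) do
11:        Offer S_τ + e.              ▷ S_τ is not changed
12:  return X.
```

Since $f(X)$ never decreases, a live threshold has been live from the start. The next lemma is the key step.

**Lemma 2.3.** *If $\tau$ is live and a $\tau$-dense set $A$ has been offered, then $f(A)\le f(X)$.*

*Proof.* No two items of an offered set conflict. Indeed, at Line 7 all its items have size at most $1/2$, and at Lines 4 and 11 at most one has size above $1/3$. If $A$ were infeasible, Lemma 2.1 would therefore give

$$f(X)\ge f(\mathsf{Trim}(A))\ge\tau\,c(\mathsf{Trim}(A))>\tfrac23\tau,$$

and $\tau$ would not be live. So $A=\mathsf{Trim}(A)$, and $f(A)\le f(X)$. □

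Each $S_\tau$ is $\tau$-dense by Lemma 2.2, and it is either empty or has been offered. Hence, after every offer,

$$\tau\,c(S_\tau)\le f(S_\tau)\le f(X)\qquad\text{for all live }\tau. \tag{2}$$

**Lemma 2.4.** *Algorithm 1 uses $O(K/\varepsilon)$ space and $O(\varepsilon^{-1}\log(K+1))$ oracle calls per item.*

*Proof.* By (2), a live threshold has $|S_\tau|\le Kf(X)/\tau$. These bounds form a geometric series with ratio $1/(1+\varepsilon)$ and first term at most $2K/3$, so they sum to $O(K/\varepsilon)$. The set $X$ and the set being offered take $O(K)$ further space.

Once $\{e\}$ has been offered, the test at Line 6 or 10 can succeed only if $\tau\le f(e)/c(e)\le Kf(X)$. So only the $O(\varepsilon^{-1}\log(K+1))$ thresholds in $(\frac32f(X),Kf(X)]$ need to be examined, each with $O(1)$ oracle calls. □

### 2.3 An Upper Bound on the Optimal Value

Let $a$ be the value of the output. Line 4 ensures that $f(e)\le a$ for every item $e$. If $a=0$, then $f(\mathrm{OPT})=0$ by Proposition 1.2 with $S=\emptyset$, so we assume $a>0$.

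For the rest of the paper, $\tau$ is the smallest threshold that is live at the end, and $S$ is the final set $S_\tau$. By this choice and (2),

$$\tau\le\tfrac32(1+\varepsilon)a\qquad\text{and}\qquad f(S)\le a. \tag{3}$$

Define $Q=\{o\in\mathrm{OPT}\mid f(o\mid S)>\tau c(o)\}$.

**Lemma 2.5.** *All items of $Q$ are large, $|Q|\le p$, and*

$$f(\mathrm{OPT})\le f(S)+\sum_{o\in Q}f(o\mid S)+\tau\Bigl(1-\frac{|Q|}{p+1}\Bigr). \tag{4}$$

*Proof.* A small item $e$ either belongs to $S$ or failed the test at Line 6 against a subset of $S$. In both cases $f(e\mid S)\le\tau c(e)$. Thus every item of $Q$ has size more than $1/(p+1)$. As $Q$ is feasible, $|Q|\le p$.

The items of $\mathrm{OPT}\setminus Q$ have total size at most $1-|Q|/(p+1)$, and each of them satisfies $f(o\mid S)\le\tau c(o)$. Now apply Proposition 1.2. □

## 3 Single-Pass $(4/11-\varepsilon)$-Approximation Algorithm

**Theorem 3.1.** *For $p=1$, we have $f(\mathrm{OPT})\le\frac{11}{4}(1+\varepsilon)a$.*

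*Proof.* If $Q=\emptyset$, then (3) and (4) give $f(\mathrm{OPT})\le a+\tau\le\frac52(1+\varepsilon)a$. Otherwise $Q=\{o\}$, and $f(o\mid S)\le f(o)\le a$. Then

$$f(\mathrm{OPT})\le 2a+\frac{\tau}{2}\le\frac{11}{4}(1+\varepsilon)a. \qquad\square$$

## 4 Two-Pass $(2/5-\varepsilon)$-Approximation Algorithm

**Theorem 4.1.** *For $p=2$, we have $f(\mathrm{OPT})\le\frac52(1+\varepsilon)a$.*

*Proof.* Each $o\in Q$ is large and passes the test at Line 10, so $S+o$ is offered. This set is $\tau$-dense by Lemma 2.2, and hence $f(S+o)\le a$ by Lemma 2.3.

If $|Q|\le1$, then the first two terms of (4) add up to $f(S)$ or to $f(S+o)$. So $f(\mathrm{OPT})\le a+\tau\le\frac52(1+\varepsilon)a$. Otherwise $Q=\{o,o'\}$, and (4) gives

$$f(\mathrm{OPT})\le f(S+o)+f(S+o')-f(S)+\frac{\tau}{3}\le2a+\frac{\tau}{3}\le\frac52(1+\varepsilon)a. \qquad\square$$

Since $\beta/(1+\varepsilon)\ge\beta-\varepsilon$ for $\beta\in[0,1]$, Theorems 3.1 and 4.1 together with Lemma 2.4 prove Theorem 1.1.
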